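# The sure-thing principle in possibilistic decision trees: two possibility calculi and a unique lexicographic refinement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Possibilistic decision criteria need only ordinal information, but they leave many policies tied. Lexicographic refinements break these ties and have been presented as expected utilities with big-stepped probabilities. In decision trees this interpretation fails, since these refinements can prefer a dominated policy. This article derives the criterion from axioms instead. We consider weak orders on finite compound lotteries that satisfy strict monotonicity, the sure-thing principle and two special cases of the reduction principle, utilities being given by standard gambles. Every such order is a generalized expected utility, and exactly one of them refines binary possibilistic utility. If the value of a bet also increases with its degree and vanishes with it, possibility theory itself follows from symmetry. Suppose that any degree in (0,1) can be sent to any other by a rescaling that preserves preferences between bets. Then the order is either this unique refinement of the max–min calculus or, after a change of scale, a refinement of the max–product calculus. Only the first is invariant under all rescalings. For a fixed number of degrees, it can be optimized in polynomial time in finite-horizon Markov decision processes.

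*Keywords:* Possibilistic decision trees; Sure-thing principle; Ordinal invariance; Binary possibilistic utility; Big-stepped probabilities

## 1. Introduction

Qualitative decision theory seeks criteria that are as rational as Expected Utility (EU) [1] but do not need numerical probabilities. Its best-known criteria are the optimistic and pessimistic possibilistic utilities [2] and their common generalization, binary possibilistic utility [3]. All three suffer from the *drowning effect*: improving a policy in one possible situation may leave its value unchanged.

For one-stage problems, Fargier and Sabbadin [4] introduced and axiomatized lexicographic refinements, which are expected utilities with big-stepped probabilities. Ben Amor, El Khalfi, Fargier and Sabbadin extended these refinements to decision trees and Markov decision processes (MDPs) [5,6]. In [5] they suggest that being a strictly monotonic weak order points to a probabilistic interpretation. They also propose looking for an efficient refinement of binary utility with such an interpretation, since Weng's refinement [7] is not strictly monotonic.

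Behind these suggestions lies a foundational question: which sequential criteria are both Bayesian and qualitative? We answer it for a system of axioms that prescribes no rule for combining degrees of uncertainty.

- Six axioms, none of them a continuity condition, force a generalized expected utility with normalized weights (Theorem 1).
- Exactly one relation satisfying them refines binary possibilistic utility (Theorem 2). It differs from the criteria of [5], which are not expected utilities (Example 1).
- Under a seventh axiom, which ordinary EU also satisfies, a criterion with no distinguished intermediate degree must refine either min-based or product-based possibilistic utility (Theorem 3). Exactly one criterion is fully ordinal (Corollary 1).

Thus the maximum rule and the two usual forms of possibility theory are obtained as conclusions.

The closest axiomatizations [4,8] concern one-stage decisions, those in [2,3,9] assume the possibilistic reduction of compound lotteries, and Weng [10] takes a semiring of degrees as given. It is well known that infinitesimal probabilities give rise to max-based calculi [11,12], and non-Archimedean EU has been axiomatized for acts [13] and for trees with given probabilities [14]. Here the probabilities, and the fact that they are infinitesimal, are derived. Three ideas are borrowed. Separability and permutation invariance yield additivity in an ordered group, as in Pivato [15]. An averaging condition yields normalized weights, as in [16]. Scales are classified by their symmetries, as in measurement theory [17].

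Section 2 recalls the existing criteria and shows what they lack. Section 3 gives the axioms and the representation theorem. Section 4 presents the unique refinement, and Section 5 derives the two possibility calculi. Section 6 deals with computation. Proofs are in the Appendix.

## 2. Background and problem

### 2.1. Policies as compound lotteries

Let $X$ be a set of consequences containing two reference consequences, $\top$ (winning) and $\bot$ (losing). A *lottery* is either a consequence or a finite multiset of branches

$$T=\langle \pi_1/T_1,\dots,\pi_k/T_k\rangle,\qquad \pi_i\in(0,1],$$

where the $T_i$ are lotteries and at least one $\pi_i$ equals 1. Branches of degree 0 are omitted, and $\langle 1/T\rangle$ is identified with $T$. All finite depths and branching factors are allowed. A policy in a possibilistic decision tree or finite-horizon MDP unfolds into a lottery, whose paths from the root to a leaf are its *trajectories*.

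A *bet* is a lottery whose leaves are all $\top$ or $\bot$. We write $B_\alpha T=\langle\alpha/T,1/\bot\rangle$.

As in [3], each consequence $c$ comes with a *standard gamble* $\langle\lambda_c/\top,\mu_c/\bot\rangle$, where $\max(\lambda_c,\mu_c)=1$. The pairs of $\top$ and $\bot$ are $(1,0)$ and $(0,1)$. The *expansion* of a lottery is the bet obtained by replacing every consequence by its standard gamble.

### 2.2. Possibilistic utilities

Give each trajectory of the expansion of $T$ the minimum of its degrees. Let $\Pi_T(\top)$ be the largest such value among winning trajectories, or 0 if there is none, and define $\Pi_T(\bot)$ likewise. *Binary possibilistic utility* ranks lotteries by

$$U_{\min}(T)=\Pi_T(\top)-\Pi_T(\bot).\tag{1}$$

One of the two terms always equals 1. Coding a utility degree $u$ by the pair $(u,1)$ gives the ranking of the optimistic utility. Coding it by $(1,1-u)$ gives that of the pessimistic utility.

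A *rescaling* is an increasing bijection of $[0,1]$. For a rescaling $\theta$, the *product-based* utility $U_\theta$ is also defined by (1), but a trajectory with degrees $\pi_1,\dots,\pi_h$ now receives the value $\theta(\pi_1)\cdots\theta(\pi_h)$.

A relation $\succeq$ *refines* a utility $U$ if $U(T)>U(S)$ implies $T\succ S$.

### 2.3. The existing lexicographic criteria are not expected utilities

The optimistic criterion $lmax(lmin)$ of [5] associates the vector $(\pi_1,\dots,\pi_h,u)$ with each trajectory. Vectors are compared by *leximin*: they are sorted increasingly, and the first difference decides. Policies are compared by their best vectors, then by their second best, and so on. The pessimistic criterion $lmin(lmax)$ is dual.

**Example 1.** Consider a single decision between two lotteries whose leaves are utility degrees:

$$T=\langle 1/0.5,\ 0.1/0.9\rangle,\qquad S=\langle 1/0.5,\ 1/0.4\rangle .$$

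The first yields at least 0.5 and the second at most 0.5. Every expected utility with an increasing utility function therefore ranks $T$ at least as high as $S$, whatever the probabilities.

The sorted vectors are $(0.5,1),(0.1,0.9)$ for $T$, and $(0.5,1),(0.4,1)$ for $S$. So $lmax(lmin)$ strictly prefers $S$. Dually, $lmin(lmax)$ strictly prefers $\langle 1/0.5,\ 0.1/0.1\rangle$ to $\langle 1/0.5,\ 1/0.6\rangle$.

Hence the EU representation in [5, Proposition 4] cannot hold as stated. The obstacle is normalization. In [4] all acts share one distribution, so the normalizing constant cancels. In a tree, each chance node has its own. The example does not affect the refinement property or the algorithms of [5].

## 3. From the sure-thing principle to expected utility

### 3.1. The axioms

A *frame* $C$ is a lottery with blank leaves. We write $C[f]$ for the lottery with $f(\omega)$ at each leaf $\omega$. For a set $I$ of leaves, $f_Ih$ equals $f$ on $I$ and $h$ elsewhere.

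An *event* $E$ is a one-stage frame with a distinguished branch. The lottery $E[T]$ has $T$ on that branch and $\bot$ on the others.

- **A1 (Weak order).** The relation $\succeq$ on lotteries is complete and transitive, and $\top\succ\bot$.
- **A2 (Strict monotonicity).** $T\succeq S$ if and only if $\langle\pi_1/T,\pi_2/T_2,\dots,\pi_k/T_k\rangle\succeq\langle\pi_1/S,\pi_2/T_2,\dots,\pi_k/T_k\rangle$.
- **A3 (Sure-thing principle).** For maps $f,g,h,h'$ from the leaves of $C$ to $X$, we have $C[f_Ih]\succeq C[g_Ih]$ if and only if $C[f_Ih']\succeq C[g_Ih']$.
- **A4 (Replay).** If $T=\langle\pi_1/T_1,\dots,\pi_k/T_k\rangle$, then $\langle\pi_1/T_1,\dots,\pi_k/T_k,\alpha/T\rangle\sim T$.
- **A5 (Commutation).** $E[E'[T]]\sim E'[E[T]]$ for all events $E,E'$.
- **A6 (Calibration).** Each consequence is indifferent to its standard gamble.

A1 and A2 are the requirements of [5] and justify backward induction. A3 is Savage's postulate P2, with trajectories as states. A4 says that the possibility of having to play the same lottery again changes nothing. A5, a form of Luce's event commutativity [18], says that two conditions for obtaining a prize may be tested in either order. A6 says that utilities are elicited by certainty equivalents.

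A4 and A5 are special cases of the reduction of compound lotteries. They hold both for $U_{\min}$ and for ordinary EU with probabilities proportional to the degrees.

Full possibilistic reduction cannot be kept. It identifies $\langle 1/\top,1/\top,1/\bot\rangle$ with $\langle 1/\top,1/\bot,1/\bot\rangle$, which contradicts A1 and A2. Any criterion satisfying these two axioms must be sensitive to the number of branches.

### 3.2. The representation

An *ordered semifield* is a totally ordered abelian group $(P,\cdot)$ with an associative and commutative addition, over which multiplication distributes, such that $a<a+b$ and such that $a<b$ implies $a+c<b+c$. We adjoin a least element 0 with the usual rules. The positive elements of any ordered field form an example.

**Theorem 1.** *A relation satisfies A1–A6 if and only if there are an ordered semifield $P$ and a map $w:(0,1]\to P$, with $w(1)=1$, such that the relation is represented by*

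$$V(\bot)=0,\quad V(\top)=1,\quad V(\langle\pi_1/T_1,\dots,\pi_k/T_k\rangle)=\frac{\sum_i w(\pi_i)V(T_i)}{\sum_i w(\pi_i)},\tag{2}$$

*each consequence having the value of its standard gamble.*

No continuity or higher-order cancellation axiom is needed. The reason is that the possibilistic language already contains a fair coin, namely the state of total ignorance $\langle 1/S,1/T\rangle$.

## 4. The unique refinement of possibilistic utility

Take one indeterminate $x_\alpha$ for each $\alpha\in(0,1)$, and put $x_1=1$. To compare two distinct monomials, find the least $\alpha$ at which their exponents differ. The monomial with the smaller exponent is declared larger. This is the leximin order on the corresponding vectors of degrees, padded with 1's.

Call a polynomial positive when its largest monomial has a positive coefficient. This makes the field $\mathbb F$ of rational functions in the $x_\alpha$, with rational coefficients, an ordered field.

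The *normalized lexicographic criterion* $\succeq_{nlex}$ is given by (2) with $w(\alpha)=x_\alpha$. We write $V_{nlex}$ for its value function.

**Theorem 2.** *The relation $\succeq_{nlex}$ satisfies A1–A6 and refines $U_{\min}$. It is the only relation with these properties.*

With the codings of Section 2.2, this one criterion refines the optimistic, pessimistic and binary utilities. Theorems 1 and 2 remain true, with the same proofs, when degrees are restricted to any scale containing 0 and 1, finite or not.

**Example 2.** Under the optimistic coding, the utility degree $u$ has value $q_u=x_u/(1+x_u)$. The lotteries of Example 1 are now ranked correctly:

$$V_{nlex}(T)=\frac{q_{0.5}+x_{0.1}\,q_{0.9}}{1+x_{0.1}}>q_{0.5}>\frac{q_{0.5}+q_{0.4}}2=V_{nlex}(S).$$

The following two lotteries, adapted from [5, Example 4], have the same possibilistic reduction:

$$\langle 0.4/\langle 1/0.1,\ 1/0.9\rangle,\ 1/0.8\rangle,\qquad \langle 0.4/\langle 1/0.1,\ 0.5/0.9\rangle,\ 1/0.8\rangle .$$

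The difference of their values has leading term $x_{0.4}x_{0.9}/2$, so the first is strictly preferred.

## 5. From scale invariance to possibility theory

Theorem 2 takes possibilistic utility as given. We now drop that assumption. We only require that a larger degree is a better chance, and that small degrees approach impossibility.

- **A7 (Graded scale).** If $0<\alpha<\beta\le1$, then $B_\beta\top\succ B_\alpha\top$. For every bet $T\succ\bot$, there is $\alpha>0$ such that $T\succ B_\alpha\top$.

Ordinary EU with $w(\alpha)=\alpha$ satisfies A1–A7, so these axioms contain nothing specifically possibilistic. What makes a criterion qualitative is that the numerical values of the degrees have no absolute meaning.

A rescaling $f$ is a *symmetry* of $\succeq$ if, for all bets $T$ and $S$, we have $T\succeq S\iff fT\succeq fS$, where $f$ is applied to every degree. The relation is:

- *ordinal* if every rescaling is a symmetry;
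- *homogeneous* if, for all $\alpha,\beta\in(0,1)$, some symmetry sends $\alpha$ to $\beta$.

Homogeneity is much weaker than ordinality. It holds, for instance, when the degrees of surprise $-\log\pi$ are defined only up to a choice of unit.

**Theorem 3.** *Let $\succeq$ satisfy A1–A7 and be homogeneous. Then exactly one of the following holds:*

1. *$\succeq$ is $\succeq_{nlex}$, and hence refines $U_{\min}$;*
2. *$\succeq$ refines the product-based utility $U_\theta$ for some rescaling $\theta$.*

*In the second case, $\theta$ is unique up to a positive power, and $\succeq$ is not ordinal. The first case occurs, and the second occurs for every $\theta$.*

**Corollary 1.** *The relation $\succeq_{nlex}$ is the only ordinal relation satisfying A1–A7.*

Under these axioms, an agent who trusts only the order of the degrees has no freedom left once the standard gambles are fixed. The agent must respect every strict max–min comparison, and must settle all remaining comparisons by $\succeq_{nlex}$.

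The next result shows that this rigidity comes from the combination of the axioms.

**Proposition 1.** *Uniqueness in Corollary 1 fails if any one of A2, A3, A4, A5, A7 and ordinality is removed.*

## 6. Dynamic programming with big-stepped probabilities

On a given finite problem, the indeterminates can be replaced by real numbers. This provides the probabilistic representation sought in [5].

Consider a decision tree or a finite-horizon MDP, with its final states replaced by their standard gambles. In an MDP, the chance nodes are the state–action pairs of each stage, together with these gambles. Let $N$ be the total number of branches leaving chance nodes. Let $\alpha_1>\dots>\alpha_l$, with $l\ge1$, be degrees in $(0,1)$ that include all those of the problem other than 0 and 1.

**Proposition 2.** *Put $\varepsilon=2^{-(N+2)}$ and $w(\alpha_j)=\varepsilon^{(N+1)^{j-1}}$. The real expected utility (2) orders the policies and subpolicies of the problem exactly as $\succeq_{nlex}$ does. Backward induction finds an $nlex$-optimal policy in $N^{O(l)}$ bit operations.*

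For a fixed scale, this is polynomial in the number of states, the number of actions and the horizon.

Very small probabilities are unavoidable. Suppose that real weights in (2) refine $U_{\min}$ on all bets of depth at most $h$ over this scale. Put $\alpha_0=1$. Then $B_{\alpha_{j-1}}^h\top\succ B_{\alpha_j}\top$ for each $j$, so $V(B_{\alpha_l}\top)<2^{-h^l}$. The numerical difficulties reported in [5] are thus not due to the particular transformation used there.

## 7. Conclusion

Under A1–A6, binary possibilistic utility has exactly one refinement on compound lotteries, and it is an expected utility with normalized big-stepped probabilities. Under A7 as well, possibility theory need not be postulated. Homogeneity forces the max–min or the max–product calculus, and ordinality determines the whole preference relation.

Two questions are left open. The algorithm is polynomial only for a fixed number of degrees. The axioms also concern finite lotteries only, and their extension to infinite horizons remains to be studied.

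## Appendix. Proofs

### Proof of Theorem 1

Suppose that (2) represents $\succeq$. A1, A2 and A6 are immediate. The value of $C[f]$ is a sum over the leaves, with coefficients that depend only on $C$, which gives A3. Adding a term equal to a weighted mean does not change that mean, which gives A4. Finally, $V(E[T])$ is $V(T)$ multiplied by a factor depending only on $E$, which gives A5.

Conversely, assume A1–A6. By A2, a sublottery can always be replaced by an indifferent one. By A6, it is therefore enough to represent $\succeq$ on bets. Write $S\circ T=\langle1/S,1/T\rangle$.

**Step 1: two preliminary facts.** First, $\langle\pi_1/T,\dots,\pi_k/T\rangle\sim T$. To see this, start from $\langle1/T\rangle=T$ and add the other branches one at a time, using A4 and A2. By induction on depth, any frame with $T$ at every leaf is indifferent to $T$. We call this *idempotence*.

Second, A3 remains true when $f,g,h,h'$ take bets as values. Let $T_1,\dots,T_r$ be the bets involved, with frames $C_1,\dots,C_r$. Graft $C_2$ at every leaf of $C_1$, then $C_3$ at every leaf of the result, and so on. This gives a frame $D$ whose leaves are tuples $(\omega_1,\dots,\omega_r)$.

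Label each such leaf as $\omega_j$ is labelled in $T_j$. By idempotence, the resulting bet is indifferent to $T_j$. After these replacements, the four lotteries in A3 have a common frame, namely $C$ with $D$ grafted at every leaf, and A3 applies.

**Step 2: an additive scale.** Let $F_n$ be the complete binary frame of depth $n$ with all degrees equal to 1, and place $2^n$ bets at its leaves. Exchanging two of them gives an indifferent lottery. Indeed, by Step 1 we may assume that all other leaves carry $\bot$. The two lotteries are then identical, because some automorphism of the tree exchanges the two leaves. So a multiset $a$ of $2^n$ bets defines a bet $[a]$, up to indifference.

For multisets $a,b$ of equal size, put $a\sqsupseteq b$ if $[a+c]\succeq[b+c]$, where $c$ completes the size to a power of two. For a given size, the choice of $c$ is irrelevant by Step 1. The size is irrelevant by A2, since $[a+c+c']\sim[a+c]\circ[c']$ when $c'$ has the size of $a+c$.

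Thus $\sqsupseteq$ is a weak order on the multisets of each size, and $a\sqsupseteq b\iff a+c\sqsupseteq b+c$ for every $c$. It therefore defines a translation-invariant weak order on the group of formal differences $a-b$.

The quotient by the elements equivalent to zero is a totally ordered abelian group. Its divisible hull $W$ is an ordered vector space over $\mathbb Q$. Let $V(T)\in W$ be the class of $\{T\}-\{\bot\}$. Then $V$ represents $\succeq$ on bets, and its values span $W$. By idempotence, the multisets $\{S,T\}$ and $\{S\circ T,S\circ T\}$ are equivalent, so

$$V(S\circ T)=\tfrac12\big(V(S)+V(T)\big).\tag{3}$$

**Step 3: every frame is additive.** Fix a frame $C$ and one of its leaves. Write $C[S,h]$ for the bet with $S$ at this leaf and the assignment $h$ elsewhere. The bets

$$C[S,h]\circ C[T,h']\qquad\text{and}\qquad C[T,h]\circ C[S,h']$$

are identical when $h'=h$. By Step 1, they are indifferent for all $h'$. By (3), the difference $V(C[S,h])-V(C[T,h])$ does not depend on $h$.

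The frame filled with $\bot$ has value 0. Changing its leaves one at a time gives

$$V(C[f])=\sum_\omega V\big(C[f_{\{\omega\}}\bot]\big).\tag{4}$$

**Step 4: events act linearly.** For an event $E$, put $\varphi(T)=V(E[T])$. Apply (4) to $E$ with $F_1$ grafted on its distinguished branch. We obtain

$$\varphi(S\circ T)=\varphi(S\circ\bot)+\varphi(T\circ\bot).$$

Taking $S=T$ gives $\varphi(T)=2\varphi(T\circ\bot)$. Hence $\varphi(S\circ T)=\frac12(\varphi(S)+\varphi(T))$. For multisets $a,b$ of size $2^n$, it follows that

$$\sum_{T\in a}\varphi(T)-\sum_{T\in b}\varphi(T)=2^n\big(\varphi([a])-\varphi([b])\big).$$

By A2, the right-hand side has the sign of the class of $a-b$. So there is a strictly increasing linear map $p_E:W\to W$ with $V(E[T])=p_EV(T)$.

For a node with branches $1,\dots,k$, let $p_1,\dots,p_k$ be the corresponding maps, which we call its *weights*. By (4) and idempotence,

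$$V(\langle\pi_1/T_1,\dots,\pi_k/T_k\rangle)=\sum_ip_iV(T_i),\qquad\sum_ip_i=\mathrm{id}.\tag{5}$$

**Step 5: the semifield.** By A5, the maps $p_E$ commute. Let $R$ be the $\mathbb Q$-algebra they generate. The map $r\mapsto rV(\top)$ from $R$ to $W$ is onto by (5). It is injective, because $rV(\top)=0$ implies $rsV(\top)=srV(\top)=0$ for all $s\in R$. We identify $W$ with $R$, so that $V(\top)=1$.

Let $\Sigma$ be the set of $s\in R$ for which multiplication by $s$ is strictly increasing. Its elements are positive. It contains 1 and all $p_E$, and it is closed under sums and products. It therefore contains every nonzero $V(T)$.

Let $P$ be the set of fractions $s/t$ with $s,t\in\Sigma$, under the usual operations, with $s/t\le s'/t'$ when $st'\le s't$. Multiplication by an element of $\Sigma$ preserves and reflects the order. So this is well defined, and $P$ is an ordered semifield containing $\Sigma$.

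**Step 6: normalized weights.** Add a branch to a node with weights $p_1,\dots,p_k$. Let $p_1',\dots,p_k'$ be the new weights of the old branches, and $p_0'$ the weight of the new one. Apply A4 with $\top$ on branch $i$ and $\bot$ on the other old branches. This gives $p_i'+p_0'p_i=p_i$, that is,

$$p_i'=(p_1'+\dots+p_k')\,p_i .$$

So adding a branch preserves the ratios of existing weights.

Let $w(\alpha)$ be the ratio of the first weight to the second in the node with degrees $(\alpha,1)$. By (3), $w(1)=1$. In an arbitrary node, choose $j$ with $\pi_j=1$. For each $i\ne j$, the node is obtained from its branches $i$ and $j$ by adding the others. Hence $p_i=w(\pi_i)p_j$. Together with (5), this gives (2). ∎

### Two lemmas

From now on, $\succeq$ is represented as in Theorem 1. Write $a\ll b$ if $na<b$ for every positive integer $n$. Put

$$q_\alpha=\frac{w(\alpha)}{1+w(\alpha)},\qquad\text{so that}\qquad V(B_\alpha^n\top)=q_\alpha^n\quad\text{and}\quad q_1=\tfrac12 .$$

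We have $q_\alpha<q_\beta$ if and only if $w(\alpha)<w(\beta)$. If $w(\alpha)\le1$, then $q_\alpha\le w(\alpha)\le2q_\alpha$. For a trajectory $\tau$, let $m(\tau)$ be the product of the $w(\pi)$ along it.

**Lemma 1.** *Suppose $w\le1$. Let $U$ be $U_{\min}$ or $U_\theta$, and let $d(\tau)$ be the value it assigns to a trajectory. If $d(\tau')<d(\tau)$ always implies $m(\tau')\ll m(\tau)$, then $\succeq$ refines $U$.*

*Proof.* It suffices to consider bets. Let $M(T)$ be the largest $m(\tau)$ among the winning trajectories of $T$, or 0 if there is none. Each denominator in (2) lies between 1 and the number of branches of its node. So for some positive integer $K$ depending on $T$,

$$M(T)/K\le V(T)\le K\,M(T).$$

If $\Pi_T(\top)>\Pi_S(\top)$, then $M(S)\ll M(T)$, and hence $V(S)<V(T)$.

The total weight $\bar V(T)$ of the losing trajectories satisfies $V(T)+\bar V(T)=1$. By the same argument, $\Pi_T(\bot)<\Pi_S(\bot)$ implies $\bar V(T)<\bar V(S)$, and again $V(S)<V(T)$. One of these two cases holds whenever $U(T)>U(S)$. ∎

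**Lemma 2.** *Suppose that*

$$q_\alpha<q_\beta^{\,n}\qquad\text{for all }0<\alpha<\beta\le1\text{ and all }n\ge1.\tag{6}$$

*Then $\succeq$ is $\succeq_{nlex}$.*

*Proof.* Taking $n=1$ shows that $w$ is increasing, so $w\le1$ and $q_\beta\le\frac12$. For $\alpha<\beta$ and all $n,r\ge1$,

$$w(\alpha)\le2q_\alpha<2q_\beta^{\,n+r+1}\le2^{-r}w(\beta)^n .$$

Thus $w(\alpha)\ll w(\beta)^n$.

Let $m'<m$ be two monomials in the order of Section 4, and cancel their common factor. Then $m'$ contains some $x_\alpha$, while $m$ contains only variables of degrees at least $\beta$, for some $\beta\in(\alpha,1]$. Substituting $w$ for $x$ gives $m'(w)\le w(\alpha)\ll w(\beta)^n\le m(w)$ for a suitable $n$.

After clearing denominators, a comparison of two bets is a comparison of two polynomials with nonnegative integer coefficients, evaluated at $w$. These polynomials depend only on the bets. Cancel their common terms. If nothing remains, the bets are indifferent for both relations. Otherwise the largest remaining monomial occurs on one side only, and exceeds the whole of the other side. This is also the rule defining the order of $\mathbb F$. ∎

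### Proof of Theorem 2

By Theorem 1, $\succeq_{nlex}$ satisfies A1–A6. If the least degree of $\tau'$ is smaller than that of $\tau$, then $m(\tau')\ll m(\tau)$ in $\mathbb F$. By Lemma 1, $\succeq_{nlex}$ refines $U_{\min}$.

Conversely, let $\succeq$ satisfy A1–A6 and refine $U_{\min}$. For $\alpha<\beta\le1$ and $n\ge1$,

$$U_{\min}(B_\beta^n\top)=\beta-1>\alpha-1=U_{\min}(B_\alpha\top).$$

This gives (6), and Lemma 2 applies. ∎

### Proof of Theorem 3 and Corollary 1

By A7, $w$ and $q$ are strictly increasing, so $w\le1$. Symmetries are homeomorphisms that fix 1. They preserve all comparisons between powers $q_\alpha^n$ and $q_\beta^k$ with $n,k\ge1$, since these are values of bets.

**Step 1: all intermediate degrees are infinitesimal.** For each $n\ge1$, A7 applied to $B_1^n\top$ gives some $\alpha<1$ with $q_\alpha<2^{-n}$. By homogeneity, this inequality holds for every $\alpha\in(0,1)$. So $q_\alpha\ll1$ for all such $\alpha$.

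**Step 2: the dichotomy.** For $\alpha,\beta\in(0,1)$, write $\alpha\approx\beta$ if $q_\alpha^n\le q_\beta$ and $q_\beta^n\le q_\alpha$ for some $n\ge1$. This is an equivalence relation. Its classes are intervals because $q$ is increasing, and symmetries permute them.

Suppose that all classes are singletons. Then (6) holds for $\beta<1$, and it holds for $\beta=1$ by Step 1. Lemma 2 gives the first case of the theorem.

Otherwise some point is interior to its class. By homogeneity, every point is interior to its class, so all classes are open. Since $(0,1)$ is connected, there is only one class. We assume this in Steps 3 and 4.

**Step 3: a logarithm.** Let $z=q_{1/2}$. Let $H$ be the group of all $a\in P$ such that $z^n\le a\le z^{-n}$ for some $n$. It contains the positive integers, every $q_\alpha$ and every $w(\alpha)$. Following Hölder's classical construction, put

$$\ell(a)=\sup\{k/n:\ k\in\mathbb Z,\ n\ge1,\ a^n\le z^k\}.$$

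For each $n$ there is a unique $k$ with $z^{k+1}<a^n\le z^k$, and then $k/n\le\ell(a)\le(k+1)/n$. Multiplying these inequalities for $a$ and $b$ and letting $n$ grow shows that $\ell(ab)=\ell(a)+\ell(b)$. The map $\ell$ is nonincreasing, and $\ell(z)=1$.

By Step 1, a positive integer $K$ satisfies $1\le K^n\le z^{-1}$ for all $n$. So $\ell(K)=0$, and consequently

$$\ell(a)>\ell(b)\ \Longrightarrow\ a\ll b.\tag{7}$$

Put $g(\alpha)=\ell(q_\alpha)=\ell(w(\alpha))$. The function $g$ is nonincreasing, and $g(1)=0$. It is positive on $(0,1)$, because $\alpha\approx\frac12$. It is unbounded, by A7 applied to the bets $B_{1/2}^n\top$.

**Step 4: regularity of $g$.** Let $f$ be a symmetry and $\alpha,\beta\in(0,1)$. For positive integers $n,k$,

$$ng(\alpha)>kg(\beta)\ \Rightarrow\ q_\alpha^n<q_\beta^k\ \Rightarrow\ q_{f(\alpha)}^n<q_{f(\beta)}^k\ \Rightarrow\ ng(f(\alpha))\ge kg(f(\beta)).$$

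Hence $g(f(\alpha))/g(f(\beta))\ge g(\alpha)/g(\beta)$. Exchanging $\alpha$ and $\beta$ gives equality. So $g(f(\alpha))=c_f\,g(\alpha)$ for a constant $c_f>0$. This has three consequences.

- Being monotone, $g$ is continuous at some point of $(0,1)$. By homogeneity it is continuous at every point of $(0,1)$.
- If $g$ were constant on an interval, it would be locally constant throughout $(0,1)$, and hence bounded. So $g$ is strictly decreasing.
- Some $c_f$ therefore differs from 1. The interval $g((0,1))$ equals its multiple by $c_f$, so it is $(0,\infty)$.

Thus $\theta=e^{-g}$, with $\theta(0)=0$, is a rescaling. The product of the $\theta(\pi)$ along a trajectory $\tau$ equals $e^{-\ell(m(\tau))}$. By (7) and Lemma 1, $\succeq$ refines $U_\theta$.

**Step 5: exclusivity and uniqueness of $\theta$.** Suppose that $\succeq$ refines $U_\theta$ for some rescaling $\theta$, and let $g=-\log\theta$. For $\alpha,\beta\in(0,1)$,

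$$ng(\alpha)>kg(\beta)\ \Longrightarrow\ B_\beta^k\top\succ B_\alpha^n\top .$$

So the relation determines all ratios $g(\alpha)/g(\beta)$, and hence determines $\theta$ up to a positive power.

Fix $\beta\in(0,1)$. We have $B_\alpha\top\succ B_\beta^2\top$ when $\alpha$ is slightly below $\beta$, and the reverse when $\alpha$ is near 0. So $\succeq$ is not ordinal. On the other hand, $\succeq_{nlex}$ is ordinal, because $x_\alpha\mapsto x_{f(\alpha)}$ is an automorphism of the ordered field $\mathbb F$ for every rescaling $f$. The two cases therefore exclude each other.

**Step 6: existence.** The relation $\succeq_{nlex}$ satisfies A7. Indeed, $x_\alpha$ increases with $\alpha$, and if $T\succ\bot$, then $x_\alpha<V_{nlex}(T)$ for any $\alpha<1$ below all degrees in $T$.

Given $\theta$, let $g=-\log\theta$. Consider the finite sums $\sum_r a_rt^r$ with real coefficients and real exponents. Call such a sum positive when its term of least exponent has a positive coefficient, and take the ordered field of fractions.

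Put $w(\alpha)=t^{g(\alpha)}$. The resulting relation satisfies A1–A6 by Theorem 1. It satisfies A7 because $g$ is strictly decreasing and unbounded, and it refines $U_\theta$ by Lemma 1. For every $c>0$, the automorphism $t^r\mapsto t^{cr}$ shows that $\alpha\mapsto\theta^{-1}(\theta(\alpha)^c)$ is a symmetry. So the relation is homogeneous. This proves Theorem 3.

An ordinal relation is homogeneous and cannot fall under the second case. This proves Corollary 1. ∎

### Proof of Proposition 1

Each relation below is defined on bets and extended by expansion, so it satisfies A1 and A6. The first five are ordinal, since their definitions use only the order of the degrees. In the first four, A7 holds as it does for $\succeq_{nlex}$.

- **Without A2.** Expand $V_{nlex}$ as a power series, delete all monomials of total degree at least two, and compare the results in $\mathbb F$. Truncation is linear, so A3–A5 persist. For $\alpha<1$ we now have $B_\alpha^2\top\sim\bot$.

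- **Without A3.** Following Gul's disappointment aversion [19], define the value of a node as the unique $v\in\mathbb F$ with $\sum_ix_{\pi_i}\psi(V(T_i)-v)=0$. Here $\psi(y)=y$ for $y\ge0$, and $\psi(y)=2y$ otherwise. A2 and A4 follow from this equation. A5 holds because $V(E[T])$ is proportional to $V(T)$. The bets $B_1^2\top$ and $\langle1/\top,1/\bot,1/\bot,1/\bot\rangle$ have values $1/9$ and $1/7$, whereas $\succeq_{nlex}$ ties them.

- **Without A4.** At a node with $k$ branches, use the weights $x_{\pi_i}^k$ in (2). A2, A3 and A5 hold as in Theorem 1. For $\alpha<1$, the bet $B_\alpha\top$ is now preferred to $\langle\alpha/\top,\alpha/\top,1/\bot\rangle$, contrary to $\succeq_{nlex}$.

- **Without A5.** Use power series, each in finitely many noncommuting variables $x_\alpha$. Order words by their commutative images, and break ties alphabetically according to the order of degrees. This order is compatible with concatenation, and every nonzero series has a largest word. The sign of its coefficient makes the ring ordered. Put $V=(\sum_ix_{\pi_i})^{-1}\sum_ix_{\pi_i}V(T_i)$ at each node. A2–A4 hold as in Theorem 1. For distinct $\alpha,\beta<1$, the values of $B_\alpha B_\beta\top$ and $B_\beta B_\alpha\top$ have different largest words.

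- **Without A7.** Adjoin to $\mathbb F$ a positive element $\eta$ smaller than all its positive elements, and put $w(\alpha)=\eta x_\alpha$ for $\alpha<1$. Theorem 1 gives A1–A6. Here $B_\alpha\top\succ B_\beta^2\top$ for all $\alpha,\beta<1$, contrary to $\succeq_{nlex}$ when $\alpha<\beta$.

- **Without ordinality.** Take the real weights $w(\alpha)=\alpha$. They satisfy A1–A7 but violate (6). ∎

### Proof of Proposition 2

For each chance node $c$, let $Z_c$ be the sum of the $x_\pi$ over its $k_c$ branches. Put $D=\prod_cZ_c$.

No trajectory visits a chance node twice. So for every policy or subpolicy $\delta$, the product $D\,V_{nlex}(\delta)$ is a polynomial of degree at most $N$ with nonnegative integer coefficients. Setting all variables to 1 shows that its coefficients sum to at most $\prod_ck_c\le2^N$. In the difference of two such polynomials, the absolute values of the coefficients sum to at most $2^{N+1}$.

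The substitution sends $\prod_jx_{\alpha_j}^{d_j}$ to $\varepsilon^e$, where $e=\sum_jd_j(N+1)^{j-1}$. Since every $d_j\le N$, it preserves the strict order of monomials. Suppose that the largest monomial of a nonzero difference is sent to $\varepsilon^e$. Its term has absolute value at least $\varepsilon^e$. The other terms contribute at most $2^{N+1}\varepsilon^{e+1}=\varepsilon^e/2$. So the sign is preserved, and the two orders agree.

Backward induction is optimal for real expected utility and uses $O(N)$ arithmetic operations. By the expression above, every value is a ratio of integers with $O(N(N+1)^l)$ bits. This gives the stated bound. ∎
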